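\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\Pro}{\mathbf{P}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{Estimation of the autoregressive process coefficients under completely unknown stationary Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the coefficients of a stable autoregression of order $p$, started at zero, can be estimated when nothing is known about the stationary Gaussian noise that drives it. The answer is positive exactly when the noise violates Szeg\H{o}'s regularity condition. A single estimator, a plug-in version of the Maximum Likelihood Estimator (MLE), is consistent for all such noises. With $N$ observations, its error is bounded in probability in the norm of a Christoffel matrix of order $\sqrt N/\ln^2N$, uniformly over all noises. No estimator has this property for an order much larger than $\sqrt N$.
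\end{abstract}

\section{Statement of the problem}

\subsection{Introduction}
For an autoregressive (AR) process driven by a stationary Gaussian noise with \emph{known} covariance, Brouste, Cai and Kleptsyna \cite{BCK} computed the MLE. They showed that if the model is stable and the noise is regular, the MLE has the same normal limit as under white noise. Soltane \cite{Sol} added almost sure results and efficiency under a decay condition on the partial correlations. Knowledge of the covariance matters here, since least squares is in general inconsistent \cite{Bou,BCK,Proia}. The available remedies place the noise in a parametric family (see, \textit{e.g.}, \cite{Proia}) or prescribe one of its autocovariances \cite{VVI}.

Without such information the problem looks hopeless. If $Y$ is stationary, so is $Y_t-\tau Y_{t-1}$ for every $\tau$, and the law of $Y$ says nothing about the coefficient (\textit{cf.} \cite{VVI}). However, the process of \cite{BCK} starts from zero. It differs from its stationary version by a geometrically decaying transient, and this transient depends on the parameter. Can the parameter be read from it, on one trajectory, against a background of unknown law?

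We show that it can if and only if the regularity assumption of \cite{BCK} \emph{fails}, that is, the noise is deterministic in the sense of prediction theory. To our knowledge the question has not been considered before. For deterministic sequences with known spectrum, the prediction error has been studied in \cite{BGT,BKS,Ros} and the estimation of the mean in \cite{Gin}. When the spectrum is unknown, the classical theory of long fitted autoregressions \cite{Berk} requires a spectral density bounded away from zero, which excludes every noise for which our answer is positive. In our setting the covariance matrices may be arbitrarily ill conditioned. They need not even be estimable, since ergodicity is not assumed.

\subsection{Statement of the problem}
We observe $X^{(N)}=(X_1,\dots,X_N)$, where
\begin{equation}\label{AR}
X_t=\sum_{i=1}^p\vartheta_iX_{t-i}+\xi_t,\quad t\ge1,\qquad X_0=\dots=X_{1-p}=0 .
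\end{equation}
The noise $(\xi_t,\,t\in\mathbb Z)$ is real, centered, stationary and Gaussian, with spectral measure $\mu$ on the unit circle $\mathbb T$, so that $\Es\xi_s\xi_t=\int z^{s-t}d\mu$. We assume only that the covariance matrices $\Gamma_k$ of $(\xi_1,\dots,\xi_k)$ are invertible, or equivalently that $\mu$ has infinite support. Let $\M$ be the set of these spectral measures. We call $\mu\in\M$ \emph{regular} if the density $f$ of its absolutely continuous part satisfies
\[
\int_{-\pi}^{\pi}\ln f(\lambda)\,d\lambda>-\infty,
\]
and \emph{deterministic} otherwise.

For $\tau\in\mathbb R^p$ put $P_\tau(z)=z^p-\tau_1z^{p-1}-\dots-\tau_p$ and let $r(\tau)$ be the largest modulus of a root of $P_\tau$. The parameter set $\Theta=\{\tau: r(\tau)<1\}$ is open, bounded and connected. We write $\Pro_{\vartheta,\mu}$ for the law of $(X_t,\,t\ge1)$ and $\Pro^N_{\vartheta,\mu}$ for that of $X^{(N)}$. The problem is to estimate $\vartheta\in\Theta$ when $\mu$, including its total mass, is unknown.

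If $\mu$ were known, the MLE based on $m$ observations would minimize $\mathbf e_0(\tau)^*\Gamma_m^{-1}\mathbf e_0(\tau)$, where $*$ is transposition and
\[
e_t(\tau)=X_t-\sum_{i=1}^p\tau_iX_{t-i},\qquad \mathbf e_t(\tau)=(e_{t+1}(\tau),\dots,e_{t+m}(\tau))^* .
\]
We replace $\Gamma_m$ by a discounted empirical covariance of the residuals. It is recomputed for each $\tau$, as in the continuous updating method of \cite{HHY}. For large $N$ set
\begin{equation}\label{tuning}
L=\sqrt N,\qquad \gamma=1-\frac1L,\qquad k_N=\Big\lfloor \frac{\sqrt N}{\ln^2N}\Big\rfloor,\qquad m=k_N+2p,
\end{equation}
and define
\[
\widehat\Gamma(\tau)=\frac1L\sum_{t=0}^{N-m}\gamma^t\,\mathbf e_t(\tau)\mathbf e_t(\tau)^*,\qquad
\mathcal C_N(\tau)=\mathbf e_0(\tau)^*\,\widehat\Gamma(\tau)^{+}\,\mathbf e_0(\tau),
\]
where $+$ denotes the pseudo-inverse. Our estimator is any measurable choice of
\begin{equation}\label{est}
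\widetilde\vartheta_N\in\operatorname*{arg\,min}_{\tau\in\Theta}\Big\{\mathcal C_N(\tau)+\exp\frac1{1-r(\tau)}\Big\}.
\end{equation}
The second term keeps the minimizer away from the boundary of $\Theta$. Nothing in this definition depends on $\mu$.

Section~\ref{Results} states the results and gives examples. Section~\ref{Prelim} rewrites $\mathcal C_N$ in terms of orthogonal projections, Section~\ref{Aux} contains three lemmas, and the theorems are proved in Section~\ref{Proofs}.

\section{Results and illustrations}\label{Results}

\subsection{Results}
Let $\beta_1,\beta_2,\dots$ be the partial correlations of $\xi$, and let $\sigma_k^2=\prod_{j<k}(1-\beta_j^2)$ be the relative variance of its $k$-th innovation. Given $(\vartheta,\mu)$, put
\begin{equation}\label{mutau}
d\mu_\tau=|P_\tau/P_\vartheta|^2\,d\mu,\qquad \tau\in\Theta .
\end{equation}
All the models $(\tau,\mu_\tau)$ have the same stationary regime.

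\begin{thm}\label{dich}
Let $p\ge1$, $\vartheta\in\Theta$ and $\mu\in\M$.
\begin{enumerate}
\item If $\mu$ is deterministic, then $\widetilde\vartheta_N\to\vartheta$ in $\Pro_{\vartheta,\mu}$-probability. More precisely,
\[
|\widetilde\vartheta_N-\vartheta|=O_{\Pro}\big(\sigma_{k_N-p}^{\,\kappa}\big)\qquad\text{for every }0<\kappa<\frac{1-r(\vartheta)}{1+r(\vartheta)} .
\]
\item If $\mu$ is regular, then the laws $\Pro_{\tau,\mu_\tau}$, $\tau\in\Theta$, are mutually absolutely continuous, and no estimator is consistent under two of them.
\end{enumerate}
Consequently, if a class $\M_0\subset\M$ is closed under the operations \eqref{mutau}, an estimator consistent on $\Theta\times\M_0$ exists if and only if $\M_0$ contains no regular measure.
\end{thm}

To describe the accuracy more precisely, let $A_0$ be the $p\times p$ companion matrix, with first row $\vartheta^*$, ones on the subdiagonal and zeros elsewhere, and let $b=(1,0,\dots,0)^*$. Let $U_k$ be the $k\times p$ matrix with rows $(A_0^tb)^*$, $0\le t<k$. The \emph{Christoffel matrix} of order $k$ is
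\[
\J_k=\J_k(\vartheta,\mu)=\mu(\mathbb T)\,U_k^*\,\Gamma_k^{-1}U_k .
\]
For $p=1$ it is the reciprocal of the Christoffel function of $\mu/\mu(\mathbb T)$ at the point $\vartheta$. In particular $\J_k(0,\mu)=\sigma_k^{-2}$.

\begin{thm}\label{rate}
Let $p\ge1$ and let $\mathbb K\subset\Theta$ be compact. Then
\begin{equation}\label{upper}
\lim_{K\to\infty}\ \limsup_{N\to\infty}\ \sup_{\vartheta\in\mathbb K,\ \mu\in\M}
\Pro_{\vartheta,\mu}\Big\{(\widetilde\vartheta_N-\vartheta)^*\J_{k_N}(\widetilde\vartheta_N-\vartheta)>K\Big\}=0 .
\end{equation}
Moreover, there is $C=C(\mathbb K)$ such that for all $N$, $\mu\in\M$ and $\vartheta,\tau\in\mathbb K$, the total variation distance satisfies
\begin{equation}\label{lower}
\TV\big(\Pro^N_{\vartheta,\mu},\Pro^N_{\tau,\mu_\tau}\big)^2\le C\,(\tau-\vartheta)^*\J_{N+p}(\vartheta,\mu)\,(\tau-\vartheta).
\end{equation}
\end{thm}

\begin{rem}
By \eqref{lower}, a statistician who has $n$ observations and is told the law of the stationary regime cannot distinguish parameters that are close in the norm of $\J_{n+p}$. By \eqref{upper}, this resolution is reached with no information on the noise from $O(n^2\ln^4n)$ observations.
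\end{rem}

The next theorem shows that this squaring of the sample size cannot be avoided.

\begin{thm}\label{barrier}
Let $p=1$ and let $k=k(N)$ satisfy $k/\sqrt N\to\infty$. For every $K>0$,
\[
\liminf_{N\to\infty}\ \inf_{T_N}\ \sup_{\vartheta,\,\mu}\ \Pro_{\vartheta,\mu}\big\{\J_k\,(T_N-\vartheta)^2>K\big\}\ge\frac12 .
\]
The infimum is over all estimators based on $X^{(N)}$, and the supremum is over $|\vartheta|\le1/2$ and deterministic $\mu\in\M$.
\end{thm}

\begin{rem}
Theorem~\ref{barrier} concerns all noises at once. For a particular noise, the gap between the orders $k_N$ and $N+p$ in Theorem~\ref{rate} is left open. So are the removal of the factor $\ln^2N$ and almost sure convergence.
\end{rem}

\subsection{Examples}

\paragraph{Noise with a spectral gap.} If $\mu$ vanishes on some unknown arc, then $\sigma_k$ decays at least geometrically (see \cite{BKS,Ros}). Hence $|\widetilde\vartheta_N-\vartheta|=O_\Pro(\exp(-c\sqrt N/\ln^2N))$ for some $c>0$.

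\paragraph{Noise with a flat zero.} Let $\M_0$ consist of the measures with density $g(\lambda)\exp(-|\lambda|^{-\alpha})$, where $\alpha>0$ and $g$ is an unknown even function bounded away from $0$ and $\infty$. For $\alpha<1$ no estimator is consistent on $\Theta\times\M_0$. By \cite[Corollary 15]{BKS}, $|\ln\sigma_k|$ is of order $\ln k$ for $\alpha=1$ and of order $k^{(\alpha-1)/(\alpha+1)}$ for $\alpha>1$. So $\widetilde\vartheta_N$ converges at least at a power rate for $\alpha=1$, and faster than every power of $N$ for $\alpha>1$.

\paragraph{Slowly decaying partial correlations.} If $\beta_j^2=c/j+O(j^{-2})$ with $c>0$, then $\sigma_k^2$ is of order $k^{-c}$. For $p=1$ and $\vartheta=0$, Theorem~\ref{rate} gives the rate $N^{-c/4}\ln^cN$. When $c>2$ this is faster than the rate $N^{-1/2}$ of the MLE under a known regular noise.

\section{Preliminaries}\label{Prelim}
Multiplying $\mu$ by a constant changes neither $\J_k$ nor the law of $\widetilde\vartheta_N$. Except in the proof of Theorem~\ref{barrier}, we therefore take $\mu(\mathbb T)=1$. Unless stated otherwise, the positive constants $c,C$ depend only on a compact set $\mathbb K\subset\Theta$ containing $\vartheta$. On such a set $\|A_0^t\|\le Ce^{-ct}$. The matrix $(b,A_0b,\dots,A_0^{p-1}b)$ is triangular with unit diagonal, so its inverse is bounded on $\mathbb K$.

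\subsection{Stationary Gaussian sequences and polynomials}
Let $\Pol_k$ be the space of real polynomials of degree less than $k$. Write $\|q\|_\mu$ for the norm of $q$ in $L^2(\mu)$ and $\|q\|_1$ for the sum of the moduli of its coefficients. For $h\in\mathbb R^p$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{var}
h^*\J_kh=\max_{q\in\Pol_k\setminus\{0\}}\frac{(h^*q(A_0)b)^2}{\|q\|_\mu^2}.
\end{equation}
The polynomial $q_h$ with coefficient vector $\Gamma_k^{-1}U_kh$ depends linearly on $h$ and satisfies
\begin{equation}\label{qh}
h^*q_h(A_0)b=\|q_h\|_\mu^2=h^*\J_kh .
\end{equation}

We use the following classical facts \cite[Chapters 1 and 2]{Simon}.
\begin{itemize}
\item The measure $\mu$ is deterministic if and only if $\sigma_k\to0$.
\item Every sequence in $(-1,1)$ is the sequence of partial correlations of some $\mu\in\M$. The matrix $\Gamma_k$ depends only on the variance and on $\beta_1,\dots,\beta_{k-1}$.
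\item The reversed orthonormal polynomial $\phi_k\in\Pol_k$ has no zero in the closed unit disc, and
\begin{equation}\label{BS}
\|\phi_k\|_\mu=1,\qquad \phi_k(0)=\frac1{\sigma_k},\qquad \frac1{2\pi}\int_{-\pi}^\pi|\phi_k(e^{i\lambda})|^{-2}d\lambda=1 .
\end{equation}
\end{itemize}

We also use the Carbery--Wright inequality \cite[Theorem 8]{CW}. If $F$ is a polynomial of degree at most $m$ in jointly Gaussian variables and $\Es F^2>0$, then, with an absolute constant $C$,
\begin{equation}\label{CW}
\Pro\{F^2\le\epsilon^{2m}\,\Es F^2\}\le Cm\epsilon,\qquad \epsilon>0 .
\end{equation}

Finally, let $Q(z)=\prod_{l=1}^d(z-z_l)$ with $|z_l|\le r$, where $0<r\le1$, and let $R_j$ be the remainder of $z^j$ modulo $Q$, for $j\ge d$. Newton's interpolation formula reads
\[
R_j(z)=\sum_{i=0}^{d-1}H_{j-i}(z_1,\dots,z_{i+1})\prod_{l\le i}(z-z_l),
\]
where $H_{j-i}$ is the sum of all the $\binom ji$ monomials of degree $j-i$. Hence
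\begin{equation}\label{rem}
\|R_j\|_1\le(2j+1)^d\,r^{j-d}.
\end{equation}

\subsection{Model transformation}
Let $S$ be the forward shift on sequences $f=(f_t,\,t\ge0)$, so that $(Sf)_t=f_{t+1}$. For a polynomial $q$ we abbreviate $q(S)f$ to $qf$, and we put
\[
V_k(f)=\{qf:\ q\in\Pol_k\}.
\]
Let $(Y_t,\,t\in\mathbb Z)$ be the stationary solution of the recursion in \eqref{AR}. Its spectral measure is $|P_\vartheta|^{-2}\mu\in\M$, and
\[
(Y_0,\dots,Y_{1-p})^*=Gb,\qquad G=\sum_{j\ge0}\xi_{-j}A_0^j .
\]
For $t\ge0$ set $x_t=X_{t+1-p}$, $y_t=Y_{t+1-p}$ and $w_t=\xi_{t+1}$. The transient is $v=x-y$. Then
\[
(P_\tau x)_t=e_{t+1}(\tau),\qquad P_\vartheta x=P_\vartheta y=w,\qquad P_\vartheta v=0 .
\]
Because $x_0=\dots=x_{p-1}=0$, we have $(v_{t+p-1},\dots,v_t)^*=-A_0^tGb$. Since $P_\tau v=(P_\tau-P_\vartheta)v$, it follows that
\begin{equation}\label{trans}
(qP_\tau v)_0=(\tau-\vartheta)^*q(A_0)\,Gb\qquad\text{for every polynomial }q.
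\end{equation}

\subsection{The estimator}
Let $\mathbb H$ be the Hilbert space of real sequences with norm $\|f\|^2=\sum_{t\ge0}\gamma^tf_t^2$. It contains $x,y,v,w$ almost surely. We have
\begin{equation}\label{shift}
\|f\|^2=f_0^2+\gamma\|Sf\|^2,
\end{equation}
so $\|Sf\|\le2\|f\|$. Let $\delta=(1,0,0,\dots)$, so that $\langle f,\delta\rangle=f_0$. For a finite-dimensional subspace $V\subset\mathbb H$ with orthogonal projection $\Pi_V$, define its \emph{leverage}
\[
\Lambda(V)=\|\Pi_V\delta\|^2=\max_{g\in V,\ \|g\|\le1}g_0^2=\max_{g\in V}\,(2g_0-\|g\|^2)\in[0,1].
\]
Since $\mathbf e_0(\tau)$ lies in the range of $\widehat\Gamma(\tau)$,
\begin{equation}\label{contrast}
\mathcal C_N(\tau)=L\max_{g\in V_m(P_\tau x)}\Big(2g_0-\sum_{t=0}^{N-m}\gamma^tg_t^2\Big)\ \ge\ L\,\Lambda\big(V_m(P_\tau x)\big).
\end{equation}
The equality shows that $\mathcal C_N$ is a supremum of countably many continuous functions of $(\tau,X^{(N)})$. The penalty in \eqref{est} is continuous and tends to infinity at the boundary of $\Theta$. So a measurable minimizer exists.

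\section{Auxiliary results}\label{Aux}
The first lemma shows that the inequality in \eqref{contrast} is almost an equality at $\tau=\vartheta$. It is a Gaussian counterpart of Tur\'an's growth estimate for exponential sums.

\begin{Lemma}\label{tail}
Let $w$ be a centered stationary Gaussian sequence with spectral measure $\mu\in\M$. Almost surely, $w,Sw,S^2w,\dots$ are linearly independent. Moreover, with the choice \eqref{tuning}, the probability of the event
\begin{equation}\label{tailevent}
\sum_{t>N-m}\gamma^tg_t^2\le\frac1L\sum_{t=0}^{N-m}\gamma^tg_t^2\qquad\text{for all }g\in V_m(w)
\end{equation}
tends to $1$ uniformly in $\mu$.
\end{Lemma}

\begin{proof}
For the moment let $m\ge1$ be arbitrary. Put $\zeta=(w+\sqrt{-1}\,w')/\sqrt2$, where $w'$ is an independent copy of $w$. We claim that a real homogeneous polynomial $F$ of degree $m$ in at most $3m$ coordinates satisfies
\begin{equation}\label{realcomplex}
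\Es|F(\zeta)|^2\le\Es F(w)^2\le(5e)^m\,\Es|F(\zeta)|^2 .
\end{equation}
Write $F(w)=\sum_{|\alpha|=m}c_\alpha Z^\alpha$, with $Z$ standard normal in $\mathbb R^d$, $d\le3m$. Then $\Es|F(\zeta)|^2=\sum c_\alpha^2\alpha!$. This is also the squared norm of the Hermite component of degree $m$ of $F(w)$, which proves the first inequality. For the second, Cauchy--Schwarz gives $F(w)^2\le(\sum c_\alpha^2\alpha!)\,|Z|^{2m}/m!$, and $\Es|Z|^{2m}\le(d+2m)^m\le(5e)^mm!$.

By Wick's formula, the linear map
\[
\prod_{a=1}^m\zeta_{s_a}\ \longmapsto\ \frac1{\sqrt{m!}}\sum_{\pi}\prod_{a=1}^mz_{\pi(a)}^{s_a},
\]
where $\pi$ runs over the permutations of $\{1,\dots,m\}$, is an isometry into $L^2(\mu^{\otimes m})$. It sends $\det(\zeta_{t_a+j-1})_{a,j\le m}$ to $\det(z_l^{t_a})\,\Delta(z)/\sqrt{m!}$, where $\Delta(z)=\det(z_l^{j-1})$ is the Vandermonde determinant. Thus
\begin{equation}\label{wick}
\Es\big|\det(\zeta_{t_a+j-1})\big|^2=\frac1{m!}\int|\det(z_l^{t_a})|^2\,|\Delta(z)|^2\,d\mu^{\otimes m}.
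\end{equation}

Let $D=\det(w_{i+j})_{0\le i,j<m}$. By \eqref{realcomplex} and \eqref{wick}, $\Es D^2\ge\frac1{m!}\int|\Delta|^4d\mu^{\otimes m}$, which is positive because the support of $\mu$ is infinite. Hence $D\ne0$ a.s., and the linear independence follows.

For $t\ge m$ let $D_{t,i}$ be the same determinant with row $i$ replaced by $(w_t,\dots,w_{t+m-1})$. For this choice of rows, $\det(z_l^{t_a})$ equals $\Delta(z)$ times the coefficient of $z^i$ in the remainder of $z^t$ modulo $\prod_l(z-z_l)$. So \eqref{rem}, \eqref{realcomplex} and \eqref{wick} give
\[
\Es D_{t,i}^2\le(5e)^m(2t+1)^{2m}\,\Es D^2 .
\]
By Cramer's rule, every $g\in V_m(w)$ satisfies $g_t=D^{-1}\sum_{i<m}D_{t,i}\,g_i$. Therefore
\[
g_t^2\le\gamma^{-m}D^{-2}\sum_{i<m}D_{t,i}^2\ \sum_{i<m}\gamma^ig_i^2 .
\]
Now take $m$ as in \eqref{tuning}. By \eqref{CW} with $\epsilon=1/N$ and Markov's inequality, \eqref{tailevent} fails with probability at most
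\[
\frac{Cm}N+Lm\,\gamma^{-m}(5eN^2)^m\sum_{t>N-m}\gamma^t(2t+1)^{2m}.
\]
For large $N$, the ratio of consecutive terms of the series is at most $\exp(-1/L+4m/N)\le e^{-1/(2L)}$. The second summand is therefore at most $\exp(-\sqrt N+O(m\ln N))$, which tends to $0$.
\end{proof}

The next lemma is the main tool. It says that for a stationary sequence the time origin has small leverage, and that a stable filter changes this leverage by only $O_\Pro(1/L)$, whatever the dimension. Its first step is a stationary form of the ``be the leader'' inequality of online learning (see \cite{KV}).

\begin{Lemma}\label{lev}
Let $y$ be a centered stationary Gaussian sequence with spectral measure in $\M$. Let $M\ge d\ge1$ and $V=V_M(y)$. Then $\Es\Lambda(V)\le M/L$. Moreover, there is a random variable $\Xi\ge0$ with $\Es\,\Xi\le2$ such that, almost surely,
\[
L\,\big(\Lambda(V)-\Lambda(V_{M-d}(Qy))\big)\le C_d\,s^{-2d-4}\,\Xi^2
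\]
simultaneously for all $s\in(0,1/2]$ with $s\ge\Lambda(V)$ and all real monic $Q$ of degree $d$ with roots in $\{|z|\le1-s\}$. The constant $C_d$ depends only on $d$.
\end{Lemma}

\begin{proof}
Put $V^j=\operatorname{span}(S^jy,\dots,S^{M-1}y)$ and $V^M=\{0\}$. By Lemma~\ref{tail} we can choose unit vectors $\psi^j\in V^j\ominus V^{j+1}$, $0\le j<M$. They form an orthonormal basis of $V$.

Fix $j$ and let $\Phi(y)>0$ be the minimum of $\|g\|^2$ over $g\in S^jy+V^{j+1}$. The minimizer is $g=\pm\Phi(y)^{1/2}\psi^j$, and $Sg$ is admissible in the problem defining $\Phi(Sy)$. So \eqref{shift} gives
\[
(\psi^j_0)^2\le1-\gamma Z,\qquad Z=\Phi(Sy)/\Phi(y).
\]
In particular $Z\le1/\gamma$. Let $\ell_K$ be the logarithm truncated to $[-K,K]$, and put
\[
Z_K=\exp\{\ell_K(\Phi(Sy))-\ell_K(\Phi(y))\}\le\max(1,Z).
\]
The variables $\Phi(Sy)$ and $\Phi(y)$ have the same law, so $\Es Z_K\ge1$ by Jensen's inequality. Bounded convergence yields $\Es Z\ge1$. Hence
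\[
\Es(\psi_0^j)^2\le1-\gamma=1/L .
\]
Summing over $j$ proves the first assertion. We set $\Xi=\sqrt L\sum_{j<M}(j+1)^{-2}|\psi_0^j|$, so that $\Es\,\Xi\le\pi^2/6$.

Let $W=V_{M-d}(Qy)\subset V$ and let $f$ be a unit vector in $V\ominus W$. For $j\ge d$ write $\psi^j=S^jg$ with $g\in V_{M-j}(y)$. Then $(z^j-R_j)g\in W$, so $\langle f,\psi^j\rangle=\langle f,R_jg\rangle$. Every $u\in V$ satisfies $u_0^2\le s\|u\|^2$, and hence $(1-s)\|u\|^2\le\|Su\|^2$ by \eqref{shift}. Since $g,Sg,\dots,S^jg$ belong to $V$, we get $\|S^ig\|\le(1-s)^{-j/2}$ for $i\le j$. Together with \eqref{rem}, this gives
\[
|\langle f,\psi^j\rangle|\le(2j+1)^d(1-s)^{j/2-d}\le(4j+2)^de^{-sj/2}.
\]
The last bound also holds for $j<d$, where it exceeds $1$. It is at most $C_d's^{-d-2}(j+1)^{-2}$. Expanding $f$ in the basis $(\psi^j)$, we obtain $|f_0|\le C_d's^{-d-2}\,\Xi/\sqrt L$. Finally, $\Lambda(V)-\Lambda(W)=\Lambda(V\ominus W)$ is the maximum of $f_0^2$ over such $f$.
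\end{proof}

The last lemma connects $\J_k$ with regularity.

\begin{Lemma}\label{growth}
Let $r(\vartheta)<r<1$ and $\kappa=(1-r)/(1+r)$.
\begin{enumerate}
\item There is $c=c(\vartheta,r)>0$ such that $h^*\J_kh\ge c\,\sigma_{k-p}^{-2\kappa}|h|^2$ for all $k>p$, $h\in\mathbb R^p$ and $\mu\in\M$.
\item If $\mu$ is regular, then $\sup_k\|\J_k\|<\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Here the constants may depend on $r$. Let $\phi=\phi_{k-p}$ and $F=1/\phi$. The function $\ln|F|$ is harmonic in the closed disc. By \eqref{BS}, its mean on $\mathbb T$ is $\ln\sigma_{k-p}$ and the mean of its positive part is at most $1/2$. For $|z|=r$ the Poisson kernel lies between $\kappa$ and $1/\kappa$, so
\[
\ln|F(z)|\le\kappa\ln\sigma_{k-p}+\frac1{2\kappa}.
\]
Cauchy's formula on this circle gives $\|F(A_0)\|\le C\sigma_{k-p}^\kappa$. Taking $q=z^i\phi$, $i<p$, in \eqref{var}, we obtain
\[
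h^*\J_kh\ge\max_{i<p}\,(h^*\phi(A_0)A_0^ib)^2\ge c\,|h^*\phi(A_0)|^2\ge c\,|h|^2\,\|F(A_0)\|^{-2}.
\]
This proves the first assertion.

If $\mu$ is regular, there is an outer function $O\in H^2$ with $|O|^2d\lambda/2\pi\le d\mu$. Then $\|qO\|_{H^2}\le\|q\|_\mu$ for every polynomial $q$. As $O$ has no zeros in the disc, $\max_{|z|=r}|q(z)|\le C_\mu\|q\|_\mu$. Cauchy's formula gives $\|q(A_0)\|\le C'_\mu\|q\|_\mu$, and \eqref{var} proves the second assertion.
\end{proof}

\section{Proofs}\label{Proofs}

\subsection{Proof of Theorem \ref{rate}}
We first prove \eqref{upper}. The symbols $O_\Pro$ and $o_\Pro$ are uniform in $\vartheta\in\mathbb K$ and $\mu\in\M$. We may work on the event \eqref{tailevent}. Write $\tau=\widetilde\vartheta_N$, $h=\tau-\vartheta$ and $k=k_N$.

\paragraph{Step 1. Comparison of leverages.} Consider the spaces
\[
V=V_{m+p}(y),\qquad V'=V_m(P_\tau x),\qquad W=V_{m-p}(P_\tau P_\vartheta y).
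\]
Since $P_\vartheta y=P_\vartheta x$, we have $W\subset V\cap V'$. Define $a,a'\ge0$ by
\[
a^2=L(\Lambda(V)-\Lambda(W)),\qquad a'^2=L(\Lambda(V')-\Lambda(W)).
\]
By \eqref{contrast}, \eqref{tailevent} and the inclusion $V_m(w)\subset V$,
\[
\mathcal C_N(\tau)\ge L\Lambda(V'),\qquad \mathcal C_N(\vartheta)\le(L+1)\,\Lambda(V_m(w))\le L\Lambda(V)+1 .
\]
Put $s=\min\{1/2,\,1-r(\vartheta),\,1-r(\tau)\}$. Comparing the criterion \eqref{est} at $\tau$ and at $\vartheta$ gives
\begin{equation}\label{basic}
a'^2+e^{1/s}\le a^2+C .
\end{equation}
As $a^2\le L$, this implies $s\ge1/\ln(L+C)$. On the other hand, Lemma~\ref{lev} gives $\Es\Lambda(V)\le(m+p)/L=O(\ln^{-2}N)$. Hence $\Lambda(V)\le s$ with probability tending to $1$. In that case Lemma~\ref{lev} applies with $Q=P_\tau P_\vartheta$ and yields
\[
a^2\le Cs^{-4p-4}\,\Xi^2 .
\]
Inserting this in \eqref{basic}, we get $s^{4p+4}e^{1/s}\le C(1+\Xi^2)$. Thus $1/s=O_\Pro(1)$, and then
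\begin{equation}\label{tight}
a+a'=O_\Pro(1).
\end{equation}

\paragraph{Step 2. The transient left in the residuals.} Let $\delta'=\delta-\Pi_W\delta$. Its projections on $V$ and $V'$ have norms $a/\sqrt L$ and $a'/\sqrt L$. For $q\in\Pol_m$ put $g=qP_\tau y$ and $u=qP_\tau v$. Then $g\in V$ and $g+u\in V'$. The identity
\[
u_0=\langle u,\Pi_W\delta\rangle+\langle g+u,\delta'\rangle-\langle g,\delta'\rangle
\]
gives
\begin{equation}\label{u0}
|u_0|\le\epsilon_N\|u\|+\frac{a+a'}{\sqrt L}\|g\|,\qquad \epsilon_N=\Lambda(V)^{1/2}+\frac{a'}{\sqrt L}=o_\Pro(1).
\end{equation}
Now let $q\in\Pol_{m-p}$ and apply \eqref{u0} to $z^iq$ for each $i<p$. Since $P_\vartheta u=0$, we have $\|S^iu\|\le C\max_{j<p}|u_j|$. Since $\Theta$ is bounded, $\|S^ig\|\le C\|qy\|$. Therefore
\[
\max_{i<p}|u_i|\le C\epsilon_N\max_{i<p}|u_i|+C(a+a')\frac{\|qy\|}{\sqrt L}.
\]
With probability tending to $1$ we have $C\epsilon_N\le1/2$, and then, by \eqref{trans},
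\begin{equation}\label{key}
|h^*q(A_0)Gb|\le2C(a+a')\frac{\|qy\|}{\sqrt L}\qquad\text{for all }q\in\Pol_{k+p}.
\end{equation}

\paragraph{Step 3. Choice of the filter.} The eigenvalues of $G$ are $\sum_j\xi_{-j}z_i^j$, where the $z_i$ are the roots of $P_\vartheta$. Each has second absolute moment $\int|1-z_i\bar z|^{-2}d\mu\ge1/4$. So its real or its imaginary part is Gaussian with variance at least $1/8$, and its modulus is less than $\epsilon$ with probability at most $3\epsilon$. Since also $\Es\|G\|\le C$, we have $\|G^{-1}\|=O_\Pro(1)$. Hence the polynomial $q_G\in\Pol_p$ defined by $q_G(A_0)b=G^{-1}b$ satisfies $\|q_G\|_1=O_\Pro(1)$.

Take $q=q_Gq_h$ in \eqref{key}. As $G$ commutes with $A_0$, \eqref{qh} and \eqref{tight} give
\[
h^*\J_kh\le O_\Pro(1)\,\|q_hy\|/\sqrt L .
\]
Although $h$ is random, $q_h$ lies in a nonrandom space of dimension at most $p$. Let $(q^{(i)})$ be a basis of this space that is orthonormal in $L^2(\mu)$. Then
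\[
\|q_hy\|^2\le\|q_h\|_\mu^2\sum_i\|q^{(i)}y\|^2,\qquad \Es\|q^{(i)}y\|^2=L\int\frac{|q^{(i)}|^2}{|P_\vartheta|^2}\,d\mu\le CL .
\]
Using \eqref{qh} again, we find $h^*\J_kh\le O_\Pro(1)\,(h^*\J_kh)^{1/2}$. This proves \eqref{upper}.

\paragraph{Step 4. The lower bound.} Now let $\tau\in\mathbb K$ be fixed and put $h=\tau-\vartheta$. The map from $X^{(N)}$ to $(e_1(\tau),\dots,e_N(\tau))$ is a bijection. Under $\Pro_{\vartheta,\mu}$ the latter vector consists of the first $N$ terms of $P_\tau y+P_\tau v$. Under $\Pro_{\tau,\mu_\tau}$ it has the law of the first $N$ terms of $P_\tau y$ alone. That law is $\mathcal N(0,\Gamma')$, with $\Gamma'\ge c\,\Gamma_N$.

After multiplication by $\Gamma'^{-1/2}$, we have to compare $Z+Z'$ with $Z$, where $(Z,Z')$ is centered Gaussian and $Z$ is standard normal. Write $Gb=\sum_{i<p}\eta_iA_0^ib$, with $\Es\eta_i^2\le C$. By \eqref{trans} and \eqref{var},
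\[
|Z'|\le C\max_{q\in\Pol_N\setminus\{0\}}\frac{|h^*q(A_0)Gb|}{\|q\|_\mu}\le C\,(h^*\J_{N+p}h)^{1/2}\sum_{i<p}|\eta_i| .
\]
So $\alpha^2:=\Es|Z'|^2\le C\,h^*\J_{N+p}h$. By Bessel's inequality, the Frobenius norm of $\Es Z'Z^*$ is at most $\alpha$. The covariance of $Z+Z'$ is therefore $\mathbf{Id}+B$ with $\|B\|_F\le2\alpha+\alpha^2$.

If $\alpha\le1/6$, the eigenvalues $\lambda_i$ of $B$ lie in $[-1/2,1/2]$. The Kullback--Leibler divergence is then
\[
\tfrac12\sum_i\big(\lambda_i-\ln(1+\lambda_i)\big)\le\tfrac12\|B\|_F^2,
\]
and Pinsker's inequality gives $\TV\le3\alpha/2$. In all cases $\TV\le6\alpha$, which proves \eqref{lower}. \qed

\subsection{Proof of Theorem \ref{dich}}
The first assertion follows from \eqref{upper} and the first part of Lemma~\ref{growth}, because $\sigma_k\to0$ for deterministic $\mu$.

Let $\mu$ be regular. By \eqref{lower} and the second part of Lemma~\ref{growth}, for $\tau$ near $\vartheta$,
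\[
\TV(\Pro_{\vartheta,\mu},\Pro_{\tau,\mu_\tau})=\sup_N\TV(\Pro^N_{\vartheta,\mu},\Pro^N_{\tau,\mu_\tau})<1 .
\]
Two Gaussian measures are either equivalent or singular (the H\'ajek--Feldman theorem, see \cite{Bog}), so these two are equivalent. Each $\mu_\tau$ is regular and generates the same family \eqref{mutau}, so the argument applies around every $\tau$. The equivalence classes are thus open subsets of the connected set $\Theta$, and there is only one. An estimator consistent under two of these laws would converge almost surely along a subsequence to two different limits, which contradicts equivalence. \qed

\subsection{Proof of Theorem \ref{barrier}}
Both $\J_k$ and $\Pro^N_{\vartheta,\mu}$ depend on $\mu$ only through $\Gamma_{\max(k,N)}$. Replacing $\beta_j$ by $1/2$ for $j\ge\max(k,N)$ preserves this matrix and makes the noise deterministic. So we may take the supremum over all of $\M$.

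We hide the transient behind a cluster of unknown frequencies. A related quadratic cost of multiple unit roots appears in Wei's work on least squares prediction \cite{Wei}. Fix a large $N$ and put $d=\lfloor\min(k,N)/3\rfloor$ and $H=5\sqrt K$. The construction has three parameters, to be chosen in this order: $\epsilon>0$ small, $r<1$ close to $1$, and $\nu>0$ small.

\paragraph{Step 1. Two priors.} For $1\le l\le d$ let $\omega_l=\epsilon\alpha_l$, where the $\alpha_l$ are independent and uniform on $(l,l+1)$, and $\epsilon(d+1)<\pi$. Put $z_l=e^{i\omega_l}$ and
\[
Q_\omega(z)=\prod_{l=1}^d(1-z_lz)(1-\bar z_lz).
\]
Let $c_1,\dots,c_d$ be complex variables, independent of $\omega$, whose real and imaginary parts are i.i.d. $\mathcal N(0,1/d)$. Write $\chi=(c,\omega)\in\mathbb R^{3d}$ and $F_t(\chi)=\sum_l\operatorname{Re}(c_lz_l^t)$. Let $\varepsilon$ be an independent standard Gaussian white noise on $\mathbb Z$, and put
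\[
\eta=Q_\omega(rS)^{-1}\varepsilon,\qquad Y_t=F_t(\chi)+\nu\eta_t .
\]
Note that $\eta_t$ involves only $\varepsilon_t,\varepsilon_{t+1},\dots$ We consider the two hypotheses $\vartheta=0$ and $\vartheta=H\nu$, each with the noise $\xi_t=Y_t-\vartheta Y_{t-1}$. Given $\omega$, this noise is stationary Gaussian with spectral measure in $\M$, and $X_t=Y_t-\vartheta^tY_0$.

The filter $Q_\omega$ annihilates $F$. On $\mathbb T$ we have $|Q_\omega(z)/Q_\omega(rz)|^2\le r^{-2d}$, because $|1-rz|^2\ge r|1-z|^2$ there. Also $Q_\omega(\vartheta)\ge(1-\vartheta)^{2d}$ and $\mu(\mathbb T)\ge(1-\vartheta)^2$. Taking $q=Q_\omega$ in \eqref{var}, with the factor $\mu(\mathbb T)$ restored, we get
\[
\J_k\ge\frac{(1-\vartheta)^{4d+2}\,r^{2d}}{(1+\vartheta)^2\,\nu^2}\ge\frac1{4\nu^2}
\]
for $r$ close to $1$ and $\nu$ small. So the event $\J_k(T_N-\vartheta)^2\le K$ forces $|T_N-\vartheta|<H\nu/2$. Let $\overline\Pro_0$ and $\overline\Pro_1$ be the laws of $X^{(N)}$ under the two hypotheses, averaged over $\omega$. For every $T_N$, the supremum in the theorem is then at least $\frac12(1-\TV(\overline\Pro_0,\overline\Pro_1))$.

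\paragraph{Step 2. The limit $\nu\to0$.} From now on vectors are indexed by $t=1,\dots,N$, and $\delta=(1,0,\dots,0)^*$. Let $\Sigma_\omega$ be the covariance of $(\eta_1,\dots,\eta_N)$ given $\omega$, and put $|f|_\omega^2=f^*\Sigma_\omega^{-1}f$. Let $\dot F(\chi)$ be the differential of $F=(F_1,\dots,F_N)$, and let $E_\chi$ be its range.

Take a smooth vector field $\Psi$ with compact support in the open set where $\chi$ takes its values. As $\nu\to0$, the law of $\chi+\nu\Psi(\chi)$ tends to that of $\chi$ in total variation. We may therefore generate $\overline\Pro_1$ from $\chi+\nu\Psi(\chi)$, with an error $o(1)$.

Given $\chi$, the vector $(X^{(N)}-F(\chi))/\nu$ has law $\mathcal N(0,\Sigma_\omega)$ under the first hypothesis. Under the second it is Gaussian, its covariance tends to $\Sigma_\omega$, and its mean tends to $\dot F\Psi-HF_0\delta$. By bounded convergence,
\[
\limsup_{\nu\to0}\TV(\overline\Pro_0,\overline\Pro_1)\le\Es\min\{1,|\dot F\Psi-HF_0\delta|_\omega\}.
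\]
Letting $\Psi$ tend almost everywhere to a measurable minimizer of the integrand, we obtain
\begin{equation}\label{tv}
\limsup_{\nu\to0}\TV(\overline\Pro_0,\overline\Pro_1)\le\Es\min\Big\{1,\ H|F_0|\min_{f\in\delta+E_\chi}|f|_\omega\Big\}.
\end{equation}

\paragraph{Step 3. The limit $r\to1$.} The derivatives with respect to $c$ show that $E_\chi$ contains all solutions of $Q_\omega(S)f=0$. By adding such a solution, we can make the last $2d$ coordinates of any $f\in\delta+E_\chi$ vanish without changing $Q_\omega(S)f$. The variables $\varepsilon_t=(Q_\omega(rS)\eta)_t$, $t\le N-2d$, are independent of the last $2d$ coordinates of $\eta$. So for such $f$,
\[
|f|_\omega^2=\sum_{t=1}^{N-2d}(Q_\omega(rS)f)_t^2\ \longrightarrow\ \sum_{t=1}^{N-2d}(Q_\omega(S)f)_t^2\qquad(r\to1).
\]
We have $Q_\omega(S)\delta=\delta$ and
\[
\big(Q_\omega(S)\,\partial F/\partial\omega_l\big)_t=\operatorname{Re}\big(ic_lz_lQ_\omega'(z_l)\,z_l^t\big).
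\]
The last sequence is a nonzero multiple of $\cos(\epsilon\alpha_lt+\varphi_l)$. By the rotation invariance of the $c_l$, the phases $\varphi_l$ are i.i.d., uniform and independent of $\alpha$. Let $\varrho_\epsilon\le1$ be the Euclidean distance in $\mathbb R^{N-2d}$ from $\delta$ to the span of these $d$ sinusoids. Since $\Es F_0^2=1$, the upper limit as $r\to1$ of the right side of \eqref{tv} is at most $H(\Es\varrho_\epsilon^2)^{1/2}$.

\paragraph{Step 4. The limit $\epsilon\to0$.} The law of $(\alpha,\varphi)$ does not depend on $\epsilon$. The Wronskian at $0$ of the functions $s\mapsto\cos(\alpha_ls+\varphi_l)$ is a trigonometric polynomial in $\varphi$. It is not identically zero, since at $\varphi=s\alpha$ it is the Wronskian at $s$ of the linearly independent analytic functions $\cos(\alpha_ls)$. So it is almost surely nonzero.

The span of these functions then contains, for each $j<d$, a function $f_j(s)=s^j+O(s^d)$. As $\epsilon^{-j}f_j(\epsilon t)\to t^j$, the upper limit of $\varrho_\epsilon$ is at most the distance from $\delta$ to the polynomials in $t$ of degree less than $d$. One such polynomial is the Fej\'er kernel
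\[
g(t)=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^2,\qquad \sin^2\theta=\frac{t-1}N .
\]
It satisfies $g(1)=1$ and $0\le g(t)\le N/(d^2(t-1))$ for $2\le t\le N$. Hence $\limsup_{\epsilon\to0}\varrho_\epsilon\le2N/d^2$ almost surely.

Choosing $\epsilon$, then $r$, then $\nu$, we obtain $\TV(\overline\Pro_0,\overline\Pro_1)\le3HN/d^2$. This tends to $0$ because $k/\sqrt N\to\infty$. \qed

\begin{rem}
The transient is the only source of information in this problem. If $X$ is started in its stationary regime, the models $(\tau,\mu_\tau)$, $\tau\in\Theta$, have identical laws for every $\mu$, regular or not.
\end{rem}

\end{document}
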